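\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Risk}{Risk}
\allowdisplaybreaks

\title{On the limits of forest adaptation to noisy manifold data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random forests are widely expected to exploit low-dimensional structure, and \citet{huo} proved this for a causal forest whose covariates lie exactly on a manifold. Does the adaptation survive noise? We let each of many features measure a point of an unknown $m$-dimensional manifold, with independent Gaussian errors of standard deviation $\sigma$. For Lipschitz regression functions, the best worst-case mean squared error of an honest causal forest, over all splitting rules, has exact order $n^{-2/(m+2)}+\sigma^2/\log n$ on every such manifold. Neither more features nor more trees reduce the second term. For fixed $\sigma$ and analytic manifolds, the best rate of an arbitrary tree ensemble of polynomial size, however it is trained, is exactly $(\log n)^{-3}$. Forest-based doubly robust intervals can have vanishing coverage although all confounders are observed. The statistical problem itself is easy: with enough features, matching on forest proximities attains the minimax rate $n^{-2/(m+2)}$ for every $\sigma\le1$.
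\end{abstract}

\section{Introduction}\label{sec:intro}

Consider an observational study of $n$ independent units. Unit $i$ has covariates $X_i\in\R^d$, a treatment $D_i\in\{0,1\}$, and potential outcomes $Y_i(0),Y_i(1)$, of which only $Y_i=Y_i(D_i)$ is recorded. The target is the conditional average treatment effect (CATE)
\[
\tau(x):=\E[Y(1)-Y(0)\mid X=x].
\]

Causal forests \citep{ai,wa} are among its most popular estimators. \citet{huo} studied a kernel-smoothed version under unconfoundedness, overlap, and two further conditions:
\begin{itemize}
\item[\bf(R)] {\bf regression assumption}: the functions $\mu_\omega(x):=\E[Y\mid X=x,D=\omega]$ are Lipschitz;
\item[\bf(M)] {\bf manifold assumption}: $X$ lies on an unknown manifold of dimension $m$.
\end{itemize}
For fixed $d$, and under conditions on the diameter and mass of the leaves, they obtained the minimax rate $n^{-2/(m+2)}$. They expected their findings to extend to approximate manifolds, and they named high ambient dimension as an open direction. This paper takes up the two questions together, replacing {\bf(M)} by
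\begin{itemize}
\item[\bf(N)] {\bf noisy manifold assumption}: $X=\varphi(Z)+\sigma\eps$, where $\varphi(Z)$ lies on an unknown manifold of dimension $m$, $\eps\sim N(0,I_d)$, and $d$ is large.
\end{itemize}

Three considerations lead to {\bf(N)}. The first is practical. Covariates are often nearly low-dimensional because many features measure a few underlying quantities, and then each feature has its own error. This is the nonlinear factor structure used by \citet{feng} and \citet{deaner}. Those papers treat $Z$ as a hidden confounder. Here treatment is unconfounded given the observed $X$.

The second is methodological. Local methods adapt to exact manifolds \citep{bickel,kpotufe}, as do random projection trees \citep{df,kd}. Guarantees for approximate manifolds, such as that of \citet{jiao}, ask the distance to the manifold to vanish with $n$. In high dimension one can hope for much more, because independent noise shifts all squared distances by nearly the same amount \citep{elkaroui}. A forest can use every feature across its trees, so it might be expected to average out the noise too.

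The third is theoretical. Known lower bounds for trees concern single trees on additive models \citep{tay}, or particular greedy rules \citep{ckt,tkb}. For fixed $n$, the preprint \citet{hdlss} exploits the fact that one tree reads fewer than $n$ coordinates. In a factor model, \citet[Remark 2.1]{feng} observes that adjusting for a few coordinates leaves confounding. These arguments do not limit an arbitrarily large ensemble with arbitrary splits, which reads all the coordinates.

We determine what such ensembles can achieve under {\bf(R)} and {\bf(N)}.
\begin{itemize}
\item[(1)] The optimal risk of honest forests is of order $n^{-2/(m+2)}+\sigma^2/\log n$. They can therefore adapt to the manifold if and only if $\sigma\lesssim n^{-1/(m+2)}\sqrt{\log n}$. For fixed $\sigma$, they learn \emph{no} regression function of non-vanishing variance at a polynomial rate.
\item[(2)] For fixed $\sigma$ and analytic manifolds, the optimal risk of all tree ensembles of polynomial size is of order $(\log n)^{-3}$. This class includes Breiman's forests and boosted trees.
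\item[(3)] Kernel smoothing and double robustness do not restore a polynomial rate.
\item[(4)] Using a forest to rank neighbors, instead of averaging its trees, restores the minimax rate.
\end{itemize}
The reason for (1) is an information inequality. The vector $X$ carries Fisher information of order $d/\sigma^2$ about $Z$. The leaf containing $X$, in any tree with $N$ leaves, carries at most a constant times $(\log N)/\sigma^2$.

\medskip
\noindent{\bf Paper organization.} Section \ref{sec:setup} defines the estimators, and Section \ref{sec:theory} states the main results. Section \ref{sec:framework} gives the general inequalities for trees and boxes behind the lower bounds. Section \ref{sec:disc} discusses what remains open. The proofs are in the appendix.

\section{Setup}\label{sec:setup}

A \emph{box} is a product of $d$ intervals. It \emph{involves} the coordinates whose interval is not $\R$. A \emph{tree} is a finite recursive partition of $\R^d$ by cuts $\{x_j\le t\}$, so its nodes and leaves are boxes. Write $[n]=\{1,\dots,n\}$.

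For each arm $\omega\in\{0,1\}$ and each $b\in[B]$, take a tree $\cT_b^\omega$ of depth at most $n$ and an index set $\cI_b^\omega\subset\{i:D_i=\omega\}$. Let $L_b^\omega(x)$ be the leaf containing $x$. With the convention $0/0=0$, the \emph{causal forest} is
\begin{equation}\label{eq:forest}
\hat\tau_{\rm F}:=\hat\mu_1-\hat\mu_0,\qquad
\hat\mu_\omega(x):=\frac1B\sum_{b=1}^B\frac{\sum_{i\in\cI_b^\omega}Y_i\ind\{X_i\in L_b^\omega(x)\}}{\sum_{i\in\cI_b^\omega}\ind\{X_i\in L_b^\omega(x)\}}.
\end{equation}
It is \emph{honest} if, for each $b$ and $\omega$, conditionally on $\cT_b^\omega$ and $\cI_b^\omega$, the pairs $(X_i,Y_i)$, $i\in\cI_b^\omega$, are i.i.d.\ with the law of $(X,Y)$ given $D=\omega$.

The estimator of \citet{huo}, without regression adjustment as in their main theorems, imputes the missing outcomes by forests and then smooths:
\begin{equation}\label{eq:smooth}
\hat\tau_{\rm S}(x):=\sum_{i=1}^nW_i(x)\big[D_i\{Y_i-\hat\mu_0(X_i)\}+(1-D_i)\{\hat\mu_1(X_i)-Y_i\}\big].
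\end{equation}
We allow any weights $W_i(x)\ge0$ that sum to one and depend only on the covariates.

More generally, an \emph{ensemble} is a finite sum $F=\sum_kc_k\ind_{R_k}$ over boxes $R_k$. It has \emph{size at most $S$} if $\sum_k|c_k|\le S$ and each box involves at most $S$ coordinates. Let $\mathcal E(S)$ denote the set of these functions.

Finally, draw $B$ independent one-cut trees, each with a uniform coordinate and a threshold uniform on $[-\log n,\log n]$. The \emph{proximity} of two points is the fraction of these trees in which they share a leaf. In each arm, average the outcomes of the $k$ units of highest proximity to $x$. Ties are broken by index, and the average is zero if the arm has fewer than $k$ units. The difference of the two averages is the \emph{proximity matching} estimator $\hat\tau_{\rm PM}(x)$.

\begin{remark}
The cuts of an honest tree may depend on any data outside its own index set, including outcomes. The sample may be split differently for each tree, the two arms may share their trees, and $B$ is arbitrary. This covers the sample splitting of \citet{ai} and the data-independent partitions under which \citet{huo} obtain the minimax rate.
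\end{remark}

\begin{remark}
An average of any number of trees, each with at most $n$ leaves and leaf values in $[-1,1]$, lies in $\mathcal E(n)$. This covers the forests of \citet{breiman}, and forests whose cuts use the covariates of the averaged sample. A sum of polynomially many such trees with polynomially bounded coefficients, as in boosting, lies in $\mathcal E(n^A)$ for some $A$. Proximities are due to Breiman, and matching on them was proposed by \citet{zhao}.
\end{remark}

\section{Theory}\label{sec:theory}

We use the normalized norm $\|x\|:=(d^{-1}\sum_jx_j^2)^{1/2}$ on $\R^d$. The $L^2$ norm of a random variable is written $\|\cdot\|_2$. The first assumption identifies $\tau=\mu_1-\mu_0$ and makes {\bf(R)} precise.

\begin{assumption}\label{asp:causal}
The units are i.i.d., $|Y(\omega)|\le1$, and $D$ is independent of $(Y(0),Y(1))$ given $X$. The propensity score $e(x):=\P(D=1\mid X=x)$ lies in $[\eta,1-\eta]$ for a fixed $\eta\in(0,1/2)$. The functions $\mu_0,\mu_1$ are $1$-Lipschitz for $\|\cdot\|$.
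\end{assumption}

The next assumption makes {\bf(N)} precise. Let $\cM$ be a fixed compact connected smooth Riemannian manifold without boundary, of dimension $m\ge1$, with distance $\rho$ and normalized volume $\nu$. Fix $C_0\ge1$.

\begin{assumption}\label{asp:manifold}
\begin{itemize}
\item[(i)] $Z\in\cM$ has a density $f$ with respect to $\nu$, and $1/C_0\le f\le C_0$.
\item[(ii)] The map $\varphi:\cM\to[-1,1]^d$ satisfies, for all $z,z'$,
\[
\max_j|\varphi_j(z)-\varphi_j(z')|\le C_0\rho(z,z'),\qquad\|\varphi(z)-\varphi(z')\|\ge\rho(z,z')/C_0.
\]
\item[(iii)] $X=\varphi(Z)+\sigma\eps$, where $\eps\sim N(0,I_d)$ is independent of $Z$, $0<\sigma\le1$, and $d\ge\log^8n$.
\end{itemize}
\end{assumption}

\begin{remark}
Part (ii) says that the features jointly determine the point on the manifold, and that none is far more informative than a typical one. It holds, for example, when the features cycle through the coordinates of a fixed smooth embedding of $\cM$ in a cube. A fixed fraction of the features may be pure noise.
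\end{remark}

For a given law of $X$, define
\[
\Risk(\hat\tau):=\sup\E\big[\{\hat\tau(X)-\tau(X)\}^2\big].
\]
Here $X$ is a new observation, and the supremum runs over all laws with this covariate distribution that satisfy Assumption \ref{asp:causal}. In particular, the lower bounds below hold for \emph{each} covariate law, even when that law is known.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the constants $c,C$ depend only on $\cM,C_0,\eta$ and on quantities that are called fixed. Bounds hold for all sufficiently large $n$, uniformly in $d,\varphi,f$. They are also uniform in $\sigma$, unless $\sigma$ is called fixed. Put
\[
h:=n^{-1/(m+2)}.
\]

\begin{theorem}[Honest forests]\label{thm:honest}
Under Assumptions \ref{asp:causal} and \ref{asp:manifold}, every honest forest satisfies
\[
\Risk(\hat\tau_{\rm F})\gtrsim n^{-2/(m+2)}+\frac{\sigma^2}{\log n}.
\]
Conversely, fix $\kappa>0$ and suppose $d\ge n^\kappa/(\sigma+h)$. There is an honest forest, with random cuts whose law depends only on $n,d,m,\sigma,\kappa$, for which
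\[
\Risk(\hat\tau_{\rm F})\lesssim n^{-2/(m+2)}+\frac{\sigma^2}{\log n}.
\]
\end{theorem}

The condition on $d$ holds for all $\sigma$ when $d\ge\sqrt n$. For fixed $\sigma$, it holds whenever $d$ grows like a positive power of $n$. In that case a mean squared error of $\delta$ requires $\exp(c/\delta)$ observations, even when the manifold is a circle. The slow rate is not confined to a worst case.

\begin{theorem}[Every non-constant regression function]\label{thm:every}
Suppose Assumptions \ref{asp:causal} and \ref{asp:manifold} hold, and $\Var\mu_\omega(X)\ge v_0$ for a fixed $v_0>0$.
\begin{itemize}
\item[(i)] If $F$ is constant on the leaves of a tree with at most $n^4$ leaves, then $\|F(X)-\mu_\omega(X)\|_2^2\gtrsim\sigma^2/\log n$.
\item[(ii)] Every honest forest satisfies $\E[\{\hat\mu_\omega(X)-\mu_\omega(X)\}^2]\gtrsim\sigma^4/\log^2n$.
\end{itemize}
\end{theorem}

We next drop honesty and allow arbitrary leaf values. Large signed coefficients can amplify faint oscillations that the features $\varphi_j$ happen to contain, so we impose analyticity in one direction.

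\begin{assumption}\label{asp:analytic}
There is a fixed smooth chart of $\cM$ whose range contains $[-2,2]^m$, with the following property. For all $j$ and all $z_2,\dots,z_m\in[-2,2]$, the function $z_1\mapsto\varphi_j(z)$ extends holomorphically to a neighborhood of $\{|{\rm Re}\,z_1|\le2,\ |{\rm Im}\,z_1|\le1\}$, with derivative bounded by $C_0$.
\end{assumption}

\begin{theorem}[All tree ensembles]\label{thm:ensemble}
Suppose Assumptions \ref{asp:causal}--\ref{asp:analytic} hold, and fix $A\ge1$.
\begin{itemize}
\item[(i)] If $\sigma\ge n^{-1/2}$, there is a law satisfying Assumption \ref{asp:causal}, with $e\equiv1/2$, such that
\[
\inf_{F\in\mathcal E(n^A)}\|F(X)-\tau(X)\|_2^2\gtrsim\frac{\sigma^2}{\log^3n}.
\]
\item[(ii)] If $\sigma$ and $\kappa>0$ are fixed and $n^\kappa\le d\le n^A$, then
\[
\inf_{\hat\tau}\Risk(\hat\tau)\asymp\frac1{\log^3n},
\]
where the infimum is over all estimators with values in $\mathcal E(n^A)$. The upper bound does not need Assumption \ref{asp:analytic}.
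\end{itemize}
\end{theorem}

Part (i) is a statement about approximation, so no training algorithm can avoid it. Many causal estimators, however, use forests only as a first step. To treat them, let $\hat e$ be a forest that averages the $D_i$ as in \eqref{eq:forest}, over index sets $\cI_b\subset[n]$. The doubly robust estimator of $\E\tau(X)$ \citep{rrz,dml} is
\[
\hat\tau_{\rm DR}:=\frac1n\sum_{i=1}^n\Big[\hat\mu_1(X_i)-\hat\mu_0(X_i)+\frac{D_i\{Y_i-\hat\mu_1(X_i)\}}{\hat e(X_i)}-\frac{(1-D_i)\{Y_i-\hat\mu_0(X_i)\}}{1-\hat e(X_i)}\Big].
\]

\begin{assumption}\label{asp:leaves}
The forests $\hat\mu_0,\hat\mu_1,\hat e$ have $B\le n^A$ trees, for a fixed $A$, of depth at most $T\ge1$. Their cuts may depend on all the data. The sets $\cI_b^\omega$ are drawn using only the treatments and external randomness, and the sets $\cI_b$ are independent of the data. Every leaf contains at least $k$ points of its index set, where $k/\{T\log(nd)\log^6n\}\to\infty$.
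\end{assumption}

\begin{remark}
Balanced trees have $T=O(\log n)$. For them, leaves of polylogarithmic size suffice when $d$ is polynomial in $n$.
\end{remark}

\begin{theorem}[A spurious treatment effect]\label{thm:spurious}
Let $Z$ be uniform on the torus $(\R/2\pi\mathbb Z)^m$, and let the $\varphi_j$ cycle through $\cos z_1,\sin z_1,\dots,\cos z_m,\sin z_m$. Suppose Assumption \ref{asp:manifold}(iii) holds with fixed $\sigma$. There are laws satisfying Assumption \ref{asp:causal}, with $Y(1)=Y(0)$ and a $1$-Lipschitz propensity score, and numbers $v\asymp\log^{-3}n$, such that all forests obeying Assumption \ref{asp:leaves} satisfy
\[
\sup_x|\hat\tau_{\rm F}(x)-4v|=o_\P(v),\qquad\inf_x\E\hat\tau_{\rm S}(x)\ge2v-o(v),\qquad\hat\tau_{\rm DR}=4v+o_\P(v).
\]
\end{theorem}

Here the treatment has no effect on any unit, yet every leaf looks like a randomized experiment with effect $4v$. An interval of length $O_\P(n^{-1/2})$ around $\hat\tau_{\rm DR}$ has coverage tending to zero. No choice of kernel or bandwidth gives \eqref{eq:smooth} a polynomial rate.

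The last theorem shows that these limits come from the estimators.

\begin{theorem}[Proximity matching]\label{thm:prox}
Under Assumptions \ref{asp:causal} and \ref{asp:manifold}, with $B\ge n^2$ and $k=\lceil h^{-2}\rceil$,
\[
\Risk(\hat\tau_{\rm PM})\lesssim n^{-2/(m+2)}+\sigma^2\sqrt{(\log n)/d}.
\]
If $d\ge n^{4/(m+2)}\log n$, this is of order $n^{-2/(m+2)}$, and no estimator has risk of smaller order.
\end{theorem}

\section{A general framework}\label{sec:framework}

The information bound for trees needs neither additive nor Gaussian noise. Write $X^{(j)}$ for the coordinates of $X$, and $\P(R|z):=\P(X\in R\mid Z=z)$. Call a random variable $S$ \emph{$K$-sub-Gaussian} if $\E e^{\lambda(S-\E S)}\le e^{\lambda^2K^2/2}$ for all real $\lambda$.

\begin{assumption}\label{asp:score}
Given $Z$, the coordinates of $X$ are independent, and $z\mapsto\P(R|z)$ is Lipschitz for each box $R$. There is $K\ge1$ such that, for almost every $z$ and every unit tangent vector $u$ at $z$, there are functions $s_1,\dots,s_d$ satisfying:
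\begin{itemize}
\item[(i)] $\partial_u\P(R|z)=\E[\ind_R(X)\sum_js_j(X^{(j)})\mid Z=z]$ for every box $R$;
\item[(ii)] given $Z=z$ and $X^{(j)}\in I$, the variable $s_j(X^{(j)})$ is $K$-sub-Gaussian, for every interval $I$ of positive probability.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:gauss}
Assumption \ref{asp:manifold} implies Assumption \ref{asp:score} with $K=C_0/\sigma$, taking $s_j(X^{(j)})=\partial_u\varphi_j(z)\eps^{(j)}/\sigma$. Indeed, a $N(\theta,1)$ variable conditioned on an interval $I$ has variance $1+\partial_\theta^2\log\P\{N(\theta,1)\in I\}$, which is at most one by log-concavity. Exponential tilting preserves this family, so the conditioned variable is $1$-sub-Gaussian. By Hoeffding's lemma, (ii) also holds whenever the scores are bounded. This covers logistic, Laplace and Student noise, and binary features whose success probabilities are Lipschitz and bounded away from $0$ and $1$.
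\end{remark}

\begin{theorem}[Information in a tree]\label{thm:info}
Under Assumption \ref{asp:score}, every tree with at most $N$ leaves satisfies, for almost every $z$ and every unit tangent vector $u$,
\[
\sum_L\frac{\{\partial_u\P(L|z)\}^2}{\P(L|z)}\le2K^2\log N.
\]
\end{theorem}

\begin{theorem}[Resolution of a tree]\label{thm:resolution}
Suppose Assumptions \ref{asp:manifold}(i) and \ref{asp:score} hold. Let $g:\cM\to[-1,1]$ be $C_0$-Lipschitz, with $\Var g(Z)\ge v_0$ for a fixed $v_0>0$. If $F$ is constant on the leaves of a tree with at most $N$ leaves, $N\ge2$, then
\[
\|F(X)-g(Z)\|_2^2\gtrsim\frac1{K^2\log N}.
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:info} is a Fisher information analogue of the bound of \citet{os} on the linear Fourier coefficients of a Boolean decision tree. \citet{bho} bound the information in an arbitrary message with $N$ values. Their bound involves the sub-Gaussian constant of the whole score, whose square is of order $dK^2$ here. The tree structure removes the factor $d$. Theorem \ref{thm:resolution} then follows by van Trees' argument \citep{gl}.
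\end{remark}

Signed ensembles require exponentially small bounds for individual boxes. For a box $R$, the function $p_R(\theta):=\P(\theta+\sigma\eps\in R)$ extends to an entire function of $\theta\in\mathbb C^d$.

\begin{theorem}[Analytic continuation of boxes]\label{thm:box}
If $R$ involves at most $N$ coordinates, $N\ge2$, then
\[
|p_R(\theta)|\le\exp(2)\qquad\text{whenever}\qquad\max_j|{\rm Im}\,\theta_j|\le\sigma/\sqrt{2\log N}.
\]
\end{theorem}

\begin{remark}
Bounding each Gaussian factor by its modulus gives only a strip of width $\sigma/\sqrt N$. The wider strip shows that boxes are nearly orthogonal to functions of $Z$ of polylogarithmic frequency. This is in the spirit of the Fourier concentration of shallow circuits \citep{lmn}.
\end{remark}

\section{Discussions}\label{sec:disc}

At a fixed noise level, and with sufficiently many features, we found three rates: $1/\log n$ for honest forests, $1/\log^3n$ for arbitrary ensembles, and $n^{-2/(m+2)}$ for proximity matching. A forest can thus contain the information needed to locate a unit on the manifold, while no linear combination of its leaves of polynomial size can use that information.

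Several questions remain. The upper bound in Theorem \ref{thm:honest} uses random cuts, and we do not claim that CART attains it. For general ensembles with $\sigma\to0$, the noise terms in our upper and lower bounds differ by a factor $\log^2n$. Theorem \ref{thm:prox} uses the homoskedasticity of the noise. Finally, our lower bounds do not apply to oblique splits or to forests grown on estimated factors.

\appendix

\section{Key lemmas}\label{sec:key}

Assumptions \ref{asp:causal} and \ref{asp:manifold} are in force in Appendices \ref{sec:key}, \ref{sec:pf} and \ref{sec:pflem}. Write $\P(R):=\P(X\in R)$, and let $\P_\omega,\E_\omega$ refer to the law given $D=\omega$. By overlap, the laws of $X$ under $\P_\omega$ and $\P$ agree up to constant factors. Leaves of probability zero are ignored. A ball of radius $r\le1$ in $\cM$ has volume $\asymp r^m$, so an $r$-separated set has $O\{(1+t/r)^m\}$ points in any ball of radius $t$. Put
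\[
\delta_n:=n^{-1}+\sigma\sqrt{(\log n)/d}.
\]

\begin{lemma}[Passing between $X$ and $Z$]\label{lem:lift}
\begin{itemize}
\item[(i)] If $\mu$ is $1$-Lipschitz on $\R^d$, then $g(z):=\E[\mu(X)\mid Z=z]$ is $C_0$-Lipschitz and $\|\mu(X)-g(Z)\|_2\le\sigma/\sqrt d$. Moreover, $|\mu(X)-g(Z)|\lesssim\delta_n$ with probability at least $1-n^{-5}$.
\item[(ii)] If $g$ is $(1/C_0)$-Lipschitz on $\cM$, there is a $1$-Lipschitz function $G$ on $\R^d$, called its lift, such that $|G|\le\sup|g|$, and $|G(X)-g(Z)|\lesssim\delta_n$ with probability at least $1-n^{-5}$.
\end{itemize}
\end{lemma}

\begin{lemma}[The classical lower bound]\label{lem:stone}
If $\delta_n=o(h)$, every estimator has $\Risk(\hat\tau)\gtrsim h^2$.
\end{lemma}

\begin{lemma}[Mean of an honest tree]\label{lem:mean}
Given $\cT_b^\omega$ and $\cI_b^\omega$, the $b$-th term of an honest forest $\hat\mu_\omega$ has mean function
\[
M=\sum_Lq_L\,\E_\omega[\mu_\omega(X)\mid X\in L]\,\ind_L,\qquad0\le q_L\le\min\{1,n\P_\omega(L)\}.
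\]
Call $L$ heavy if $\P_\omega(L)\ge n^{-2}$, and light otherwise. All heavy leaves are leaves of a single tree with at most $n^4$ leaves.
\end{lemma}

\begin{lemma}[One random cut]\label{lem:cut}
Let $t$ be uniform on $[-2,2]$. For $-1\le\theta\le\theta'\le1$, put $\Delta=\theta'-\theta$, $p=\Phi\{(t-\theta)/\sigma\}$ and $p'=\Phi\{(t-\theta')/\sigma\}$, where $\Phi$ is the standard normal distribution function. Then:
\begin{itemize}
\item[(i)] $\E|p-p'|\le\Delta$;
\item[(ii)] $\E[\sqrt{pp'}+\sqrt{(1-p)(1-p')}]\le1-c\Delta^2/(\sigma+\Delta)$;
\item[(iii)] $\E[p^\gamma+(1-p')^\gamma]\le1+\Delta+\sigma/\sqrt\gamma$ for $0<\gamma\le1$;
\item[(iv)] $\E[(p-p')^2/\min\{p(1-p),p'(1-p')\}]\lesssim\Delta^2/\sigma$ if $\Delta\le2C_0\sigma$.
\end{itemize}
\end{lemma}

\section{Proofs in Section \ref{sec:framework}}

\subsection{Proof of Theorem \ref{thm:info}}

Work under the law given $Z=z$, and let $S=\sum_js_j(X^{(j)})$. Taking $R=\R^d$ in Assumption \ref{asp:score}(i) gives $\E S=0$. The quantity to be bounded is $\sum_L\P(L)\E[S|L]^2$. The conditional means of $S$ along the path of $X$ form a martingale, so this quantity equals
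\[
\sum_{R}\ \sum_{R'\text{ child of }R}\P(R')\big(\E[S|R']-\E[S|R]\big)^2,
\]
where $R$ runs over the internal nodes.

Suppose $R$ is cut on coordinate $j$. Given $X\in R$ the coordinates are still independent, and passing to $R'$ changes only the law of $X^{(j)}$. Hence the difference above equals $\E[\bar s|R']$, where $\bar s=s_j(X^{(j)})-\E[s_j(X^{(j)})|R]$. With $p=\P(R')/\P(R)$, Jensen's inequality gives
\[
\exp(\lambda\E[\bar s|R'])\le p^{-1}\E[e^{\lambda\bar s}|R]\le p^{-1}e^{\lambda^2K^2/2}.
\]
Optimizing over $\lambda$ yields $\E[\bar s|R']^2\le2K^2\log(1/p)$. Finally, the sum of $\P(R')\log\{\P(R)/\P(R')\}$ telescopes to $\sum_L\P(L)\log\{1/\P(L)\}\le\log N$.\qed

\subsection{Proof of Theorem \ref{thm:resolution}}

The $C_0$-Lipschitz functions that are bounded by one and have $\nu$-variance at least $v_0/C_0$ form a compact set in the uniform norm. Since $\cM$ is connected, each of them has a non-zero weak gradient, so $\int g\dv V\,d\nu\ne0$ for some smooth vector field $V$. By compactness, we may take $V$ from a fixed finite list and have $|\int g\dv V\,d\nu|\ge c$.

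Let $F_L$ be the value of $F$ on $L$. Since $\sum_L\P(L|z)=1$, integrating by parts twice gives
\begin{align*}
\int g\dv V\,d\nu&=-\sum_L\int\P(L|z)\,\partial_V(g-F_L)\,d\nu\\
&=\sum_L\int(g-F_L)\big\{\P(L|z)\dv V+\partial_V\P(L|z)\big\}\,d\nu.
\end{align*}
By the Cauchy--Schwarz inequality, Theorem \ref{thm:info} and $f\ge1/C_0$, the absolute value of the last expression is at most $C\|F(X)-g(Z)\|_2(1+K\sqrt{\log N})$.\qed

\subsection{Proof of Theorem \ref{thm:box}}

The function $p_R$ is a product of at most $N$ factors different from one. Put $q=\sqrt{2\log N}>1$, and let $\xi\sim N(0,1)$. Each factor has the form
\[
\pi=e^{s^2/2}\E[e^{is\xi};\xi\in I]=1-e^{s^2/2}\E[e^{is\xi};\xi\notin I],
\]
where $s={\rm Im}\,\theta_j/\sigma$ satisfies $|s|\le1/q$, and $I$ is an interval depending on ${\rm Re}\,\theta_j$.

If $\P(\xi\in I)\le e^{-s^2/2}$, then $|\pi|\le1$. Otherwise put $\zeta=e^{s^2/2}\E[e^{is\xi};\xi\notin I,|\xi|\le q]$. Then $|\zeta|\le e^{s^2/2}-1\le1$. Also $\zeta$ lies in the convex cone $\{|\arg|\le1\}$, so ${\rm Re}\,\zeta\ge|\zeta|/2$. Hence $|1-\zeta|^2\le1-|\zeta|+|\zeta|^2\le1$, and
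\[
|\pi|\le1+e^{1/2}\P(|\xi|>q)\le1+2/N.
\]
Multiplying these bounds proves the claim.\qed

\section{Proofs in Section \ref{sec:theory}}\label{sec:pf}

In all lower bounds the outcomes take the values $\pm1$, with the stated conditional means.

\subsection{Proof of Theorem \ref{thm:honest}}

{\bf Part I: lower bound.} If $\sigma^2/\log n\le h^2$, then $\delta_n=o(h)$ and Lemma \ref{lem:stone} applies. Assume from now on that $\sigma^2/\log n>h^2$.

Fix a chart whose range contains $[-2,2]^m$, and a smooth $\chi\ge0$, not identically zero, supported in $[-1,1]^m$. For small $a>0$ define
\begin{equation}\label{eq:wave}
V:=c_1a^2\chi(z)\sin(z_1/a)\,\frac{\partial}{\partial z_1},\qquad g:=\dv V=c_1a\chi(z)\cos(z_1/a)+O(a^2).
\end{equation}
The constant $c_1>0$ is chosen so that $g$ is $(1/C_0)$-Lipschitz. Then $|V|\lesssim a^2$, $|g|\lesssim a$ and $\int g^2d\nu\gtrsim a^2$.

Take $a=\lambda\sigma/\sqrt{\log n}$ with a small constant $\lambda$, so that $\delta_n=o(a)$. Let $e\equiv1/2$ and $\mu_0\equiv0$, and let $\mu_1=\tau$ be the lift of $g$. The test function $w:=g/f$ satisfies $|w|\lesssim a$ and
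\[
\E[\tau(X)w(Z)]=\int g^2d\nu+o(a^2)\ge ca^2.
\]

Let $M$ be the mean function of a treated tree, as in Lemma \ref{lem:mean}. Note that $X$ has the same law under $\P_1$ and $\P$. We have $|M|\lesssim a$ everywhere, and $|M|\lesssim a/n$ on light leaves. Integration by parts gives $\E[\ind_L(X)w(Z)]=-\int\partial_V\P(L|z)\,d\nu$. By the Cauchy--Schwarz inequality, Theorem \ref{thm:info} and Remark \ref{rem:gauss},
\[
\sum_{L\text{ heavy}}|\partial_V\P(L|z)|\le\Big[\sum_{L\text{ heavy}}\frac{\{\partial_V\P(L|z)\}^2}{\P(L|z)}\Big]^{1/2}\lesssim\frac{a^2\sqrt{\log n}}\sigma=\lambda a.
\]
Thus $|\E[M(X)w(Z)]|\lesssim(\lambda+1/n)a^2$ for every realization of the tree.

The control trees have mean zero, so $\bar\tau(x):=\E\hat\tau_{\rm F}(x)$ is a mixture of such functions $M$. For small $\lambda$ we obtain $\E[\{\tau(X)-\bar\tau(X)\}w(Z)]\gtrsim a^2$. Hence $\|\tau(X)-\bar\tau(X)\|_2\gtrsim a$, and Jensen's inequality gives $\Risk(\hat\tau_{\rm F})\gtrsim a^2$.

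\medskip\noindent{\bf Part II: upper bound.} Set
\[
\gamma=\frac14\min\Big\{\kappa,\frac1{m(m+2)}\Big\},\quad r=h+\frac{2\sigma}{\gamma\sqrt{\log n}},\quad T=\Big\lceil\frac{\sigma+r}{r^2}\Big\rceil,\quad B=\lceil n^{\kappa/2}\rceil.
\]
Since $\sigma/r\le\gamma\sqrt{\log n}/2$ and $T\le2(\sigma+r)/r^2$,
\begin{equation}\label{eq:budget}
Tr\lesssim\sqrt{\log n},\qquad T\sigma\le\tfrac12\gamma^2\log n+O(\sqrt{\log n}).
\end{equation}
In particular $T\lesssim(\log n)/(\sigma+h)$, so $T\le n$ and $BT\le d$.

Draw $BT$ distinct coordinates $j_{bs}$ uniformly at random, and independent thresholds $t_{bs}$ uniform on $[-2,2]$. In tree $b$, cut every node of level $s\in[T]$ at $\{x_{j_{bs}}\le t_{bs}\}$. Use these trees for both arms, with $\cI_b^\omega=\{i:D_i=\omega\}$. A leaf is then a string of $T$ bits. Given $Z$ and the trees, all $BT$ bits of $X$ are independent.

Fix an arm $\omega$ and write $\mu=\mu_\omega$. Let $N_b$ be the number of units of that arm in $L_b(X)$, and write $\hat\mu_\omega(X)=\sum_iw_iY_i$. The error is
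\begin{equation}\label{eq:three}
\sum_iw_i\{\mu(X_i)-\mu(X)\}+\sum_iw_i\{Y_i-\mu(X_i)\}-\frac{\mu(X)}B\sum_b\ind\{N_b=0\}.
\end{equation}
We show that each term has second moment $O(r^2)$.

Partition $\cM$ into the Voronoi cells $Q$ of a maximal $r$-separated set. There are $O(r^{-m})$ cells. Each lies within distance $r$ of its center, and $\pi_Q:=\P(Z\in Q)\asymp r^m$. Write $\P(L|Q):=\P(X\in L\mid Z\in Q)$.

\smallskip\noindent\emph{Step 1: bias.} Take one tree, and draw $(Z',X')$ from the law of $(Z,X)$ conditioned on the leaf of $X$. By Jensen's inequality, overlap and Lemma \ref{lem:lift}(i), the second moment of the first term in \eqref{eq:three} is
\[
\lesssim\E\{\mu(X')-\mu(X)\}^2\lesssim\E\rho(Z,Z')^2+\sigma^2/d.
\]
Since $\P(L)$ is at least both $\pi_Q\P(L|Q)$ and $\pi_{Q'}\P(L|Q')$,
\begin{equation}\label{eq:pair}
\P(Z\in Q,Z'\in Q')=\E\sum_L\frac{\pi_Q\P(L|Q)\,\pi_{Q'}\P(L|Q')}{\P(L)}\lesssim r^m\,\E\sum_L\sqrt{\P(L|Q)\P(L|Q')}.
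\end{equation}

We bound the last sum by Le Cam's device of testing convex hulls one coordinate at a time \citep{lecam}. Let $\Delta_j$ be the distance between the smallest closed intervals containing $\varphi_j(Q)$ and $\varphi_j(Q')$. Consider cut $s$, on coordinate $j$. If $\Delta_j=0$, put $\psi_s=a_s=1$. Otherwise let $\theta$ and $\theta'$ be the nearest endpoints of the two intervals, in that order. Let $\psi_s$ be the square root of the likelihood ratio of the bit, for mean $\theta'$ against mean $\theta$. Let $a_s=\sqrt{pp'}+\sqrt{(1-p)(1-p')}$ be the affinity of these two laws of the bit.

The expectation of $\psi_s$ equals $a_s$ at mean $\theta$, and decreases as the mean moves away from $\theta'$. Hence $\E[\psi_s|Z=z]\le a_s$ on $Q$. In the same way, $\E[\psi_s^{-1}|Z=z]\le a_s$ on $Q'$. With $\psi=\prod_s\psi_s$, independence and the Cauchy--Schwarz inequality give, for a given tree,
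\[
\sum_L\sqrt{\P(L|Q)\P(L|Q')}\le\big(\E[\psi|Z\in Q]\,\E[\psi^{-1}|Z\in Q']\big)^{1/2}\le\prod_sa_s.
\]
Average over the thresholds using Lemma \ref{lem:cut}(ii). By Maclaurin's inequality, the mean product of $T$ non-negative numbers sampled without replacement is at most the $T$-th power of the mean of all the numbers. Therefore
\[
\E\prod_sa_s\le\exp\Big(-\frac{cT}d\sum_j\frac{\Delta_j^2}{\sigma+\Delta_j}\Big).
\]

Let $\ell$ be the distance between the centers of $Q$ and $Q'$, and suppose $\ell\ge4C_0^2r$. Then $\Delta_j\le C_0\ell$, and $(d^{-1}\sum_j\Delta_j^2)^{1/2}\ge\ell/C_0-2C_0r\ge\ell/(2C_0)$. Also $T\ell^2/(\sigma+\ell)\ge T\ell r/(\sigma+r)\ge\ell/r$. It follows that \eqref{eq:pair} is $\lesssim r^me^{-c\ell/r}$, and this bound is trivial for smaller $\ell$. Summing over pairs of cells gives $\E\rho(Z,Z')^2\lesssim r^2$. Finally, $\sigma^2/d\le r^2$.

\smallskip\noindent\emph{Step 2: small leaves.} From now on we condition on the coordinates $j_{bs}$. Define
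\[
\zeta_b(z):=\E\sum_{L\in\cT_b}\P(L|z)\min\Big\{1,\frac1{n\P(L)}\Big\}.
\]
Let $S\subset\cM$ have diameter at most $2r$, and let $\pi_S:=\P(Z\in S)>0$. Use $\P(L)\ge\pi_S\P(L|S)$ and $\min\{1,y\}\le y^{1-\gamma}$. Then bound the probability of each bit by its supremum over $S$. Lemma \ref{lem:cut}(iii) and \eqref{eq:budget} give
\begin{align*}
\E[\zeta_b(Z)|Z\in S]&\le(n\pi_S)^{\gamma-1}\,\E\sum_L\P(L|S)^\gamma\\
&\le(n\pi_S)^{\gamma-1}(1+2C_0r+\sigma/\sqrt\gamma)^T\le(n\pi_S)^{\gamma-1}n^\gamma.
\end{align*}
Taking $S=Q$, for which $n\pi_Q\gtrsim h^{-2}$, yields $\E\zeta_b(Z)\lesssim h^2n^{2\gamma}$.

By Lemma \ref{lem:cut}(i) and subadditivity of total variation, $\zeta_b$ is $C_0T$-Lipschitz. Take $S$ to be a ball of radius $h^{1+1/m}$, for which $n\pi_S\gtrsim1/h$. This gives
\[
\sup\zeta_b\lesssim Th^{1+1/m}+h^{1-\gamma}n^\gamma\lesssim h^{1/m}n^{2\gamma}.
\]
By the choice of $\gamma$ and $B$,
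\begin{equation}\label{eq:small}
B^{-1}\E\zeta_b(Z)+\E[\zeta_b(Z)\zeta_{b'}(Z)]\lesssim h^2.
\end{equation}

Two given leaves $L,L'$ are both empty with probability at most $\exp[-\eta n\{\P(L)+\P(L')\}/2]$. For $b\ne b'$, the leaves $L_b(X)$ and $L_{b'}(X)$ are independent given $Z$. Hence $\P(N_b=N_{b'}=0)\lesssim\E[\zeta_b(Z)\zeta_{b'}(Z)]$, and similarly $\P(N_b=0)\lesssim\E\zeta_b(Z)$. By \eqref{eq:small}, the third term in \eqref{eq:three} has second moment $O(h^2)$.

\smallskip\noindent\emph{Step 3: variance.} The second moment of the second term in \eqref{eq:three} is at most
\[
\E\sum_iw_i^2=\frac n{B^2}\sum_{b,b'}\E\Big[\frac{\ind\{D_1=\omega,\ X_1\in L_b(X)\cap L_{b'}(X)\}}{N_bN_{b'}}\Big].
\]
Recall that $\E\{1+{\rm Bin}(n-1,p)\}^{-2}\le\min\{1,2/(np)^2\}$. The terms with $b=b'$ therefore contribute $\lesssim B^{-1}\max_b\E\zeta_b(Z)\lesssim h^2$.

For $b\ne b'$, let $L$ and $L'$ run over the leaves of the two trees. By the Cauchy--Schwarz inequality, $n$ times the corresponding expectation is
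\[
\lesssim\frac1n\E\sum_{L,L'}\frac{\P(L\cap L')^2}{\P(L)\P(L')}.
\]
For given trees, independence gives $\P(L\cap L')=\E[\P(L|Z)\P(L'|Z)]$. Its square is at most $\P(L')\,\E[\P(L|Z)^2\P(L'|Z)]$. Thus
\[
\sum_{L,L'}\frac{\P(L\cap L')^2}{\P(L)\P(L')}\le\sum_L\frac{\E[\P(L|Z)^2]}{\P(L)}\le\sum_Q\Gamma_Q,\qquad\Gamma_Q:=\sum_L\frac{\E[\P(L|Z)^2\mid Z\in Q]}{\P(L|Q)}.
\]

If $\sigma\le r$, use $\Gamma_Q\le\sum_L\sup_{z\in Q}\P(L|z)$. Lemma \ref{lem:cut}(iii) with exponent one gives $\E\Gamma_Q\le(1+Cr)^T\lesssim1$.

If $\sigma>r$, Jensen's inequality bounds $\Gamma_Q$ by an average of $\sum_L\P(L|z)^2/\P(L|z')$ over $z,z'\in Q$. This sum is a product over the cuts of factors $1+(p-p')^2/\{p'(1-p')\}$. Lemma \ref{lem:cut}(iv) gives $\E\Gamma_Q\le(1+Cr^2/\sigma)^T\lesssim1$.

In both cases the terms with $b\ne b'$ contribute $\lesssim r^{-m}/n\le h^2$. Altogether, $\Risk(\hat\tau_{\rm F})\lesssim r^2\lesssim h^2+\sigma^2/\log n$.\qed

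\subsection{Proof of Theorem \ref{thm:every}}

Write $\mu=\mu_\omega$, and let $g$ be as in Lemma \ref{lem:lift}(i). Then $\Var g(Z)\ge v_0-1/d\ge v_0/2$. Theorem \ref{thm:resolution} and Remark \ref{rem:gauss} give
\[
\|F(X)-\mu(X)\|_2\ge c\sigma/\sqrt{\log n}-\sigma/\sqrt d,
\]
which proves (i).

For (ii), let $M$ be as in Lemma \ref{lem:mean}. Put $\mu_L=\E_\omega[\mu|L]$ and $F=\sum_{L\text{ heavy}}\mu_L\ind_L$. We have $q_L\le1$ on heavy leaves and $q_L\le1/2$ on light leaves. Hence, by (i),
\[
\E_\omega[\mu(\mu-M)]=\sum_L\P_\omega(L)\big(\E_\omega[\mu^2|L]-q_L\mu_L^2\big)\ge\tfrac12\E_\omega(\mu-F)^2\gtrsim\frac{\sigma^2}{\log n}.
\]
The left side is affine in $M$, so the same bound holds for the mean function of the forest. Since $|\mu|\le1$, the Cauchy--Schwarz and Jensen inequalities give (ii).\qed

\subsection{Proof of Theorem \ref{thm:ensemble}}

{\bf Part I: lower bound.} Work in the chart of Assumption \ref{asp:analytic}. Put
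\[
y=\frac\sigma{C_0\sqrt{2A\log n}},\quad\ell=2(A+1)\log n,\quad a=\frac{2y}\ell,\quad\psi(t)=\sqrt{\frac\ell{2\pi}}\int_{-1}^1e^{-\ell(t-s)^2/2}ds.
\]
Then $a\asymp\sigma/\log^{3/2}n$ and $\delta_n=o(a)$. The function $\psi$ is entire. For real $t$ and $|s|\le y$, it satisfies $|\psi(t+is)|\le e^{\ell y^2/2}\psi(t)\lesssim\psi(t)\le1$. Also $\psi(\pm2)\le e^{-\ell/2}$, and $\psi\ge1/3$ on $[-1,1]$.

Let the box $R$ involve at most $n^A$ coordinates. On the rectangle $\{|{\rm Re}\,z_1|\le2,\ 0\le{\rm Im}\,z_1\le y\}$ we have $|{\rm Im}\,\varphi_j|\le C_0y$. By Theorem \ref{thm:box}, the holomorphic function $z_1\mapsto p_R(\varphi(z))$ is bounded there. Moving the contour to the other three sides of the rectangle gives
\[
\Big|\int_{-2}^2\psi(z_1)e^{iz_1/a}\,\P(R|z)\,dz_1\Big|\lesssim e^{-y/a}+e^{-\ell/2}=2n^{-A-1}.
\]

Let $\tilde f$ be the Lebesgue density of $Z$ in the chart. Define $w(z)=\psi(z_1)\cos(z_1/a)/\tilde f(z)$ on $[-2,2]^m$, and $w=0$ elsewhere. Then $|w|\lesssim1$, and $|\E[F(X)w(Z)]|\lesssim1/n$ for every $F\in\mathcal E(n^A)$.

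Take $e\equiv1/2$ and $\mu_0\equiv0$, and let $\mu_1=\tau$ be the lift of the function $g$ in \eqref{eq:wave}. Then
\[
\E[\tau(X)w(Z)]=c_1a\int\chi(z)\psi(z_1)\cos^2(z_1/a)\,dz+o(a)\gtrsim a.
\]
Hence $\|F(X)-\tau(X)\|_2\gtrsim a$. This proves (i), and the lower bound in (ii).

\medskip\noindent{\bf Part II: upper bound.} Now $\sigma$ is fixed. Let $g(z)=\E[\mu_\omega(X)|Z=z]$. We approximate $g(Z)$ by a small ensemble and then use least squares.

\smallskip\noindent\emph{Step 1: building blocks.} Let $\alpha>0$ be a small constant, let $N=\lceil n^\alpha\rceil$, and let $\xi\sim N(0,1)$. Define $q\asymp\sqrt{\log n}$ by $\P(|\xi|>q)=1/N$. For $y\in\cM$ put
\[
U_y(x):=\Big[\frac N{(N-1)d}\sum_{j=1}^d\ind\{|x_j-\varphi_j(y)|\le\sigma q\}\Big]^N\in[0,4].
\]
Expanding the power writes $U_y$ as an ensemble. Its coefficients sum to at most $4$, and its boxes involve at most $N$ coordinates.

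Define $\bar U_y(z)$ by replacing each indicator with its conditional mean given $Z=z$. Then $\|U_y(X)-\bar U_y(Z)\|_2\lesssim N/\sqrt d$. With $\beta_j=\{\varphi_j(z)-\varphi_j(y)\}/\sigma$, a change of Gaussian measure gives
\[
\bar U_y(z)=\Big(1-\frac\lambda{N-1}\Big)^N,\qquad\lambda:=\frac1d\sum_j\Big(e^{-\beta_j^2/2}\,\E\big[\cosh(\beta_j\xi)\,\big|\,|\xi|>q\big]-1\Big).
\]
We have $|\beta_j|\le2/\sigma$, and $\cosh(\beta_j\xi)\ge1+q^2\beta_j^2/2$ when $|\xi|>q$. Since $q\to\infty$, it follows that $\lambda\gtrsim q^2\rho(y,z)^2$. Given $|\xi|>q$, the variable $|\xi|/q$ has exponential moments of every order that are bounded uniformly in $q\ge1$. Hence also $\lambda\lesssim q^2\rho(y,z)^2$ when $q\rho(y,z)\le1$. Finally, $1-2\lambda\le\bar U_y(z)\le e^{-\lambda}$.

\smallskip\noindent\emph{Step 2: narrow bumps.} For an integer $k\ge1$, define the Fej\'er-type polynomial $P_k$ by
\[
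P_k(\cos^2\vartheta):=\cos^2\vartheta\,\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^{2m+2}.
\]
Its degree is at most $(m+1)k$. By the Chebyshev recurrence, its absolute coefficients sum to at most $9^{(m+1)k}$. For $u\in[0,1]$,
\[
0\le P_k(u)\le u\min\big[1,\{k^2(1-u)\}^{-m-1}\big],
\]
and $P_k(u)\gtrsim1$ if $k^2(1-u)\le1/2$.

Put $r_k=1/(qk)$. Treating $\lambda\le1$ and $\lambda>1$ separately, Step 1 gives
\[
P_k(\bar U_y(z))\lesssim\{1+\rho(y,z)/r_k\}^{-2m-2},\qquad P_k(\bar U_y(z))\gtrsim1\ \text{ if }\rho(y,z)\le c_2r_k,
\]
for a constant $c_2>0$. Let $y$ run over a maximal $c_2r_k$-separated set, and define
\[
H_k:=c_3\sum_yP_k(U_y),\qquad G_k:=c_3\sum_yg(y)P_k(U_y).
\]
A bar will denote replacement of each $U_y$ by $\bar U_y$. For suitable constants $c_3,c_4\in(0,1)$, independent of $k$,
\[
c_4\le\bar H_k\le1,\qquad|\bar G_k-g\bar H_k|\lesssim r_k.
\]

\smallskip\noindent\emph{Step 3: normalizing without division.} Let $J=\lceil(\log\log n)^2\rceil$ and $k_i=\lceil\alpha(\log n)/i^2\rceil$. Define
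\[
F:=\sum_{i=1}^JG_{k_i}\prod_{l<i}(1-H_{k_l}).
\]
Since $\sum_i\bar H_{k_i}\prod_{l<i}(1-\bar H_{k_l})=1-\prod_{l\le J}(1-\bar H_{k_l})$,
\[
|\bar F-g|\lesssim(1-c_4)^J+\sum_{i\ge1}(1-c_4)^{i-1}\frac{i^2}{q\,\alpha\log n}\lesssim\log^{-3/2}n.
\]

We have $\sum_ik_i\le2\alpha\log n+J$, and each separated set has polylogarithmic cardinality. So $F$ is a polynomial in the $U_y$ of degree at most $C_m\alpha\log n$, whose absolute coefficients sum to at most $n^{C_m\alpha}$. Here $C_m$ depends only on $m$. A product of box indicators is a box indicator. After enlarging $C_m$, we therefore have
\[
F\in\mathcal E(n^{C_m\alpha}),\qquad\|F(X)-\bar F(Z)\|_2\le n^{C_m\alpha}/\sqrt d.
\]
Choose $\alpha$ with $C_m\alpha\le\min\{1/10,\kappa/4\}$, and put $S=n^{1/10}$. By Lemma \ref{lem:lift}(i), $F\in\mathcal E(S)$ satisfies $\|F(X)-\mu_\omega(X)\|_2^2\lesssim\log^{-3}n$.

\smallskip\noindent\emph{Step 4: estimation.} Let $\hat F_\omega$ minimize $\sum_i\ind\{D_i=\omega\}\{Y_i-F(X_i)\}^2$ over $\mathcal E(S)$. Boxes involving at most $S$ coordinates pick out at most $\{d(n+1)^2\}^S$ subsets of the sample. The Rademacher complexity of $\mathcal E(S)$ is therefore $\lesssim S\sqrt{S\log(nd)/n}$. The loss is $O(S)$-Lipschitz on the range of the class.

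Symmetrization and contraction \citep[Section 3]{bbl} now bound the expected excess loss over the best element of $\mathcal E(S)$ by $CS^{5/2}\sqrt{\log(nd)/n}=o(\log^{-3}n)$. By overlap, $\hat F_1-\hat F_0\in\mathcal E(n^A)$ has risk $O(\log^{-3}n)$.\qed

\subsection{Proof of Theorem \ref{thm:spurious}}

Assumption \ref{asp:manifold} holds with a constant $C_0$ depending on $m$. Put
\[
y=\frac\sigma{2\sqrt{2\log n}},\qquad\Omega=\Big\lceil\frac{5\log n}y\Big\rceil,\qquad g(z)=\frac{\cos(\Omega z_1)}{C_0\Omega},\qquad v=\frac1{2C_0^2\Omega^2}.
\]
Then $v\asymp\log^{-3}n$ and $\delta_n=o(v)$. Let $G$ be the lift of $g$. Take $e=1/2+G$, and let $Y(0)=Y(1)$ have conditional mean $G(X)$.

Shifting $z_1$ by $iy$ gives $|{\rm Im}\,\varphi_j|\le\sinh y\le2y$. Let $R$ be a box involving at most $n$ coordinates. By periodicity and Theorem \ref{thm:box},
\[
|\E[e^{il\Omega Z_1}\ind_R(X)]|\lesssim e^{-\Omega y}\le n^{-5},\qquad l=1,2,
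\]
where $Z_1$ denotes the first angle of $Z$. Note that $g^2=v\{1+\cos(2\Omega z_1)\}$. If $\P(R)\ge n^{-2}$, Lemma \ref{lem:lift}(ii) then gives $\E[G|R]=o(v)$ and $\E[G^2|R]=v+o(v)$, uniformly in $R$. Therefore
\begin{equation}\label{eq:blind}
\E[D|R]=\tfrac12+o(v),\qquad\E_1[Y|R]=2v+o(v),\qquad\E_0[Y|R]=-2v+o(v).
\end{equation}

We transfer \eqref{eq:blind} to the leaves by uniform concentration, as in \citet{ww}. The relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{bbl} concerns the empirical law $P_s$ of $s$ i.i.d.\ points from $P$, and a class of sets with growth function $\mathbb S$. It states that, with probability at least $1-\delta$, every set in the class satisfies
\[
|P_s-P|\le2\sqrt{\ell\max(P_s,P)/s},\qquad\ell=\log\mathbb S(2s)+\log(8/\delta).
\]

Apply it to each $\cI_b^\omega$, conditionally on the treatments and the index set. Take the class of boxes defined by at most $T$ cuts, together with their intersections with $\{Y=1\}$. Apply it likewise to each $\cI_b$, without conditioning on the treatments and with $\{D=1\}$ in place of $\{Y=1\}$. With $\delta=n^{-A-1}/3$ we have $\ell\lesssim T\log(nd)$.

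Outside an event of probability $1/n$, every leaf has probability $\gtrsim1/n$. Its sample mean is also within $C\sqrt{\ell/k}=o(v)$ of its population mean. Since $T\le k\le n$, \eqref{eq:blind} applies. Thus, uniformly in $x$,
\[
\hat e=\tfrac12+o(v),\qquad\hat\mu_1=2v+o(v),\qquad\hat\mu_0=-2v+o(v).
\]
This proves the claim for $\hat\tau_{\rm F}$.

On the same event, $\hat\tau_{\rm S}(x)=\sum_iW_i(x)(2D_i-1)Y_i+2v+o(v)$. Given the covariates, $(2D_i-1)Y_i$ has mean $2G(X_i)^2\ge0$. All terms are bounded and $1/n=o(v)$, so $\E\hat\tau_{\rm S}(x)\ge2v-o(v)$.

Finally, on the same event,
\[
\hat\tau_{\rm DR}=4v+\frac2n\sum_i\{D_i(Y_i-2v)-(1-D_i)(Y_i+2v)\}+o(v).
\]
By \eqref{eq:blind} with $R=\R^d$, the average has mean $o(v)$. Its standard deviation is $O(n^{-1/2})=o(v)$.\qed

\subsection{Proof of Theorem \ref{thm:prox}}

Let $\xi_i$ be $2\log n$ times the fraction of trees that separate $X$ from $X_i$. Given the covariates, its mean is the average absolute difference between the coordinates of $X$ and $X_i$, after clipping them to $[-\log n,\log n]$. Given $Z$ and $Z_i$, that average is a $\sigma\sqrt{2/d}$-Lipschitz function of the Gaussian noise. Clipping changes its expectation by $O(1/n)$.

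Put $H(u)=\E|u+N(0,2)|$. By Hoeffding's inequality and Gaussian concentration, with probability $1-O(1/n)$ we have for all $i$
\[
\Big|\xi_i-\frac\sigma d\sum_jH\Big(\frac{\varphi_j(Z_i)-\varphi_j(Z)}\sigma\Big)\Big|\lesssim\iota:=\sigma\sqrt{\frac{\log n}d}+\frac{\log^{3/2}n}n.
\]
The function $H$ is even, and $H'(u)\asymp\min(u,1)$ for $u\ge0$. So $H(u)-H(0)\asymp u^2/(1+|u|)$. Write $\rho_i=\rho(Z_i,Z)$ and $\Psi(t)=t^2/(\sigma+t)$. Assumption \ref{asp:manifold}(ii) gives
\[
c\Psi(\rho_i)-C\iota\le\xi_i-\sigma H(0)\le C\Psi(\rho_i)+C\iota.
\]

By Chernoff's bound, with probability $1-O(1/n)$ each arm has at least $k$ units with $\rho_i\le Ch$. Every selected unit then satisfies $\Psi(\rho_i)\lesssim\Psi(h)+\iota$. Now $\Psi(t)\le s$ implies $t^2\lesssim\sigma s+s^2$. Hence
\[
\rho_i^2\lesssim h^2+\sigma\iota+\iota^2\lesssim h^2+\sigma^2\sqrt{(\log n)/d}.
\]
By Lemma \ref{lem:lift}(i), the same bound holds for $\{\mu_\omega(X_i)-\mu_\omega(X)\}^2$, with probability $1-O(1/n)$.

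The selection does not use the outcomes, so their noise contributes variance at most $1/k\le h^2$ in each arm. The exceptional events contribute $O(1/n)$. This proves the risk bound. If $d\ge h^{-4}\log n$, then $\delta_n=o(h)$, and Lemma \ref{lem:stone} gives the last claim.\qed

\section{Proofs of lemmas in Appendix \ref{sec:key}}\label{sec:pflem}

\subsection{Proof of Lemma \ref{lem:lift}}

For (i), $g(z)=\E\mu(\varphi(z)+\sigma\eps)$, so $|g(z)-g(z')|\le\|\varphi(z)-\varphi(z')\|\le C_0\rho(z,z')$. The map $\eps\mapsto\mu(\varphi(z)+\sigma\eps)$ is $\sigma/\sqrt d$-Lipschitz for the usual Euclidean norm. The remaining claims are the Gaussian Poincar\'e and concentration inequalities.

For (ii), take a $1/n$-net $\mathcal N$ of $\cM$ with $O(n^m)$ points. Let $\mathcal U$ be the set of vectors $\{\varphi(z)-\varphi(z')\}/\|\varphi(z)-\varphi(z')\|$ over distinct net points. Define the seminorm $|x|_*:=\max_{u\in\mathcal U}|u^\top x|/d\le\|x\|$. For net points, $|\varphi(z)-\varphi(z')|_*\ge\rho(z,z')/C_0\ge|g(z)-g(z')|$.

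Let $G(x)$ be $\min_{z\in\mathcal N}\{g(z)+|x-\varphi(z)|_*\}$, clipped to $[-\sup|g|,\sup|g|]$. This function is $1$-Lipschitz for $|\cdot|_*$, and $G\circ\varphi=g$ on $\mathcal N$. Hence $|G(X)-g(Z)|\le\sigma|\eps|_*+2C_0/n$. Each $u^\top\eps/d$ is $N(0,1/d)$, so a union bound completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:stone}}

Take $J\asymp h^{-m}$ points $z_l$ that are $2h$-separated. For $s\in\{0,1\}^J$ and a small constant $\lambda$, put $g_s=\lambda\max_ls_l\{h-\rho(\cdot,z_l)\}_+$. The Varshamov--Gilbert bound gives $e^{cJ}$ strings for which the variables $g_s(Z)$ are $c\lambda h$-separated in $L^2$. Their lifts $G_s$ keep this separation up to a factor two, because $\delta_n=o(h)$.

Take $e\equiv1/2$, $\mu_0\equiv0$ and $\mu_1=G_s$, with outcomes $\pm1$. Since $|G_s|\le\lambda h$, the Kullback--Leibler divergences between the laws of the sample are $\lesssim n\lambda^2h^2\asymp\lambda^2J$. For small $\lambda$, Fano's inequality proves the claim \citep[Chapter 2]{tsybakov}.\qed

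\subsection{Proof of Lemma \ref{lem:mean}}

By honesty, a non-empty leaf $L$ has expected value $\E_\omega[\mu_\omega|L]$. It is non-empty with probability $q_L=1-\{1-\P_\omega(L)\}^{|\cI_b^\omega|}\le\min\{1,n\P_\omega(L)\}$.

Delete the descendants of every node of $\P_\omega$-probability below $n^{-2}$. Heavy leaves survive. The pruned tree has at most $n^2$ internal nodes on each of at most $n$ levels, hence at most $n^3+1$ leaves.\qed

\subsection{Proof of Lemma \ref{lem:cut}}

Part (i) follows from $\int_\R(p-p')\,dt=\Delta$.

For (ii), one minus the affinity is at least $(p-p')^2/2$. If $t\in[\theta-\sigma,\theta'+\sigma]\subset[-2,2]$, the interval $[(t-\theta')/\sigma,(t-\theta)/\sigma]$ meets $[-1,1]$. So $p-p'\gtrsim\min(1,\Delta/\sigma)\ge\Delta/(\sigma+\Delta)$. Integrating over these $t$ gives the claim.

For (iii), let $s$ be the distance from $t$ to $[\theta,\theta']$. One of the two terms is at most $\exp\{-\gamma s^2/(2\sigma^2)\}$, and the other is at most one. The integral of the first bound over $t\in\R$ is $\Delta+\sigma\sqrt{2\pi/\gamma}$, and the density of $t$ is at most $1/4$.

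For (iv), put $u=(t-\theta)/\sigma$. Since $\Delta/\sigma\le2C_0$, we have $p-p'\lesssim(\Delta/\sigma)e^{-u^2/2+C|u|}$. Both $p(1-p)$ and $p'(1-p')$ are $\gtrsim e^{-u^2/2-C|u|}$. Integrating the ratio with $dt=\sigma\,du$ gives the claim.\qed

\end{document}
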